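# Distributed Optimization with Automated Stepsizes: Matching the Best Tuning Without Coordination

Claude

*Autonomous unpublished manuscript*

Abstract— **Chen and Wang proposed a local stepsize rule under which gradient tracking reaches a neighborhood of the optimum of a strongly convex problem. Later tuning-free methods converge exactly, but their agents exchange stepsize information. We show that this exchange is unnecessary and that omitting it costs nothing in the asymptotic rate. With only the stepsize rule changed, gradient tracking converges exactly under the Polyak–Łojasiewicz condition, without convexity. On every instance, its convergence exponent is at least that of any predetermined stepsizes, even agent-dependent and time-varying ones designed with full knowledge of the objectives and the network. With local momentum and no additional messages, the same rule also attains the communication complexity of the best tuned methods, up to additive terms independent of the accuracy.**

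## I. Introduction

We study a network of $m$ agents whose common goal is to solve

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where only agent $i$ can evaluate $\nabla f_i$. Let $\kappa$ denote the condition number and $\chi$ the inverse spectral gap of the network.

Good stepsizes for (1) depend on constants that no agent knows. Chen and Wang [1] combined the centralized rule of [2] with gradient tracking [3], so that each agent computes its stepsize from its own variables. For smooth, strongly convex $f_i$, their main theorem bounds the limiting error by a positive constant. Section V shows that this error need not vanish.

Exact tuning-free methods were developed in [4]–[7]. Their linear-rate guarantee is $O(\kappa\chi\ln(1/\varepsilon))$ communication rounds for strongly convex $f_i$; see [7, Theorem 2], where $\kappa$ is restricted to the convex hull of the iterates. These methods coordinate stepsizes by min-consensus or scalar averaging. AdGT [8] uses local stepsizes, but its linear rate requires an additional condition on the tracking disagreement. The parameter-free nonconvex method of [9] treats stochastic problems and has a sublinear rate.

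When the constants are known, the optimal number of rounds for strongly convex $f_i$ is $\Theta(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ [10], [11]. Under the Polyak–Łojasiewicz (PL) condition and mean-square smoothness, [12] gives a lower bound of order $\kappa\sqrt\chi\ln(1/\varepsilon)$ and a tuned method that matches it up to logarithms.

In this paper, each agent selects its stepsize from the norm of its own residual, using a timetable that is the same for all problems. No stepsize, curvature estimate or flag is transmitted. Theorem 1 establishes three results.

1. The recursion of [1], with only its stepsize rule replaced, converges exactly and linearly whenever $f$ satisfies the PL condition.
2. On every instance, its exponent is at least that of the best predetermined stepsize array $(\eta_{i,t})$. Not even a constant factor is lost.
3. With local momentum, it needs $O(\kappa\sqrt\chi\ln(1/\varepsilon))$ rounds under the PL condition and $O(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ rounds under the assumptions of [1], up to additive terms independent of $\varepsilon$.

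To our knowledge, no earlier distributed method has the second property, even with coordination. The additive terms are large, so these results concern attainable rates and make no claim of practical speed.

Searching a dense list of gains is an idea from switching adaptive control [13], [14], which also has decentralized versions [15]. Comparing a signal with a prescribed envelope is familiar from funnel control [16]. Our momentum schedules adapt accelerated gossip [17], gradient tracking with accelerated gossip [12], and the primal-dual method of [11]. What we add is an arrangement of envelopes of all decay rates under which agents need not agree on a candidate and no rate is lost.

*Notation:* A variable without an agent index is the stack of the agents' variables, and $m\times m$ matrices act on stacks blockwise. We write $\bar p=\frac1m\sum_ip_i$, $J=\frac1m\mathbf 1\mathbf 1^T$, $\Pi=I-J$ and $F(x)=\sum_if_i(x_i)$. Norms are Euclidean or spectral, and $\ln0=-\infty$. The letter $C$ denotes universal constants.

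## II. Problem Statement

The agents operate synchronously on an undirected graph with nonnegative weights $W=\{w_{ij}\}$, where $w_{ij}=0$ unless $i=j$ or $i$ and $j$ are neighbors.

*Assumption 1:* $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\rho=\|W-J\|<1$.

Put $\chi=1/(1-\rho)$ and $Q=I-W$. The nonzero eigenvalues of $Q$ lie in $[1/\chi,2)$. The method of [1] is

$$x_{i,t+1}=\sum_jw_{ij}(x_{j,t}-\eta_{j,t}y_{j,t}),\qquad y_{i,t+1}=\sum_jw_{ij}\big(y_{j,t}+\nabla f_j(x_{j,t+1})-\nabla f_j(x_{j,t})\big),\tag{2}$$

with $y_{i,0}=\nabla f_i(x_{i,0})$ and

$$\eta_{i,t+1}=\min\Big\{\sqrt2\,\eta_{i,t},\ \frac1{\|y_{i,t+1}\|},\ \frac{\|x_{i,t+1}-x_{i,t}\|}{2\|\nabla f_i(x_{i,t+1})-\nabla f_i(x_{i,t})\|}\Big\}.\tag{3}$$

We keep the resources of (2): one gradient and two weighted averages of $n$-vectors per iteration. An agent knows $t$ and its own index. It knows neither $m$, nor $\rho$, nor any constant of the objectives. The index is needed only to compete with agent-dependent stepsizes.

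## III. Coordination-Free Stepsize-Automation Algorithm

Besides $x_i$ and $y_i$, agent $i$ stores the vector $p_i$ that it last submitted for the $x$-average, and four buffers $b_i=(b_i^1,\dots,b_i^4)$, each in $\mathbb R^n$. Its *residual* is $r_i=(y_i,e_i,b_i)$, where $e_i=p_i-x_i$. A *gain* is a $6\times6$ matrix acting on the six blocks of $r_i$.

**Algorithm 1** (at agent $i$)

**Input:** any $p_{i,0}$; $x_{i,0}=\sum_jw_{ij}p_{j,0}$; $y_{i,0}=\nabla f_i(x_{i,0})$; $b_{i,0}=0$.

**For** $t=0,1,\dots$:

1. Select the gain $\Theta_{i,t}$ by (5) and compute $(u_{i,t},c_{i,t},v_{i,t})=\Theta_{i,t}r_{i,t}$.
2. $p_{i,t+1}=p_{i,t}+u_{i,t}$ and $b_{i,t+1}=b_{i,t}+v_{i,t}$.
3. $x_{i,t+1}=\sum_jw_{ij}p_{j,t+1}$.
4. $y_{i,t+1}=y_{i,t}-c_{i,t}+\sum_jw_{ij}\big(c_{j,t}+\nabla f_j(x_{j,t+1})-\nabla f_j(x_{j,t})\big)$.

Let $\Theta(\eta)$ be the gain that gives $u=-e-\eta y$, $c=y$ and $v=-b$. Note that $\|\Theta(0)\|=1$. In the *basic mode*, only the gains $\Theta(\eta)$ with $\eta\ge0$ are admissible, and Algorithm 1 is exactly (2). In the *momentum mode*, all gains are admissible.

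*The library.* A *schedule* is an array $S=(\Theta_{i,t})_{i\ge1,t\ge0}$ of admissible gains. It is *rational* if it has rational entries, is periodic in $t$, and equals $\Theta(0)$ for all but finitely many $i$. Fix an enumeration of the pairs $(S,a)$ with $S$ rational and $a\in\mathbb Q_{>0}$.

Stage $\nu\ge1$ consists of the times $t_\nu\le t<t_{\nu+1}$, where $t_\nu=2^{\nu-1}-1$. Its library contains the standard pairs defined below, together with those of the first $\nu$ enumerated pairs whose gains have norm at most $\nu$. Let $\Gamma_\nu$ be the maximum of $1$ and all gain norms in the first $\nu$ libraries, and put $\omega_\nu=\nu^2+\ln\Gamma_\nu$.

*The timetable.* At time $t_\nu$, each pair of library $\nu$ opens a new *band*, which stays open forever. Number the bands in order of opening. Band $k$ carries its schedule $(\Theta^k_{i,t})$, its rate $a_k$, and the line $\ell_k(t)=-a_k(t-t_\nu)$.

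At time $t$, sort the open bands by increasing $\ell_k(t)$, breaking ties by $k$. Let $\pi_k(t)\ge1$ be the position of band $k$. Let $q(t)$ count the pairs $(k,l)$ with $a_k>a_l$ and $\pi_k(t)<\pi_l(t)$. With $\nu$ now the stage containing $t$, the *ceiling* of band $k$ is

$$h_k(t)=\ell_k(t)+\omega_\nu\big(\pi_k(t)+q(t)\big).\tag{4}$$

None of these quantities depends on the problem. Agent $i$ uses

$$\Theta_{i,t}=\begin{cases}\Theta^k_{i,t}&\text{if }h_k(t)-\omega_\nu<\ln\|r_{i,t}\|\le h_k(t)\text{ for an open band }k,\\ \Theta(0)&\text{if }\ln\|r_{i,t}\|\text{ exceeds every ceiling},\\ \text{any admissible gain of norm}\le\Gamma_\nu&\text{otherwise.}\end{cases}\tag{5}$$

In the third case an agent may use $\Theta(0)$ or any heuristic, such as a capped version of (3).

The rule works for the following reason. If all residuals lie below the ceiling of a good band, then each agent either follows that band's schedule or has a residual so small that its choice hardly matters.

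*The standard pairs.* These schedules are the same for all agents.

**(S1)** The constant gain $\Theta(2^l)$ with rate $a=2^{-j}$, for all integers $|l|\le\nu^2$ and $1\le j\le\nu^2$.

The momentum mode has two more pairs for each choice of $L'=2^l$, $\tau=2^{-j}$ and $\gamma=2^{-j'}$ with $|l|\le\nu^2$, $3\le j\le\nu^2$ and $1\le j'\le\nu^2$. Put
$$\mu'=4\tau^2L',\qquad\beta=(1-\gamma)^2,\qquad K=4/\gamma,\qquad N=2K+2.$$
Define a polynomial $R$ in $W$ by $\psi_K=R\psi_0$, where

$$\psi_{j+1}=W\psi_j+\beta(\psi_j-\psi_{j-1}),\qquad\psi_{-1}=\psi_0.\tag{6}$$

Two passes of $K$ iterations realize (6) with gains that do not depend on $W$. Below, $j$ counts the iterations of the pass, and $u_{-1}=c_{-1}=0$.

- The *primal pass* uses $c=0$ and $u_j=-e+\beta u_{j-1}$. It stores the last $u$ in $b^3$ and the negative sum of the $u_j$ in $b^2$. It replaces $(p,b^2)$ by $(Rp,(I-R)p)$.
- The *dual pass* has an input $\psi_0$, a multiple of $b^1$ or $b^2$. It uses $u=0$ and $c_j=\psi_0+y-y^{\rm in}+\beta c_{j-1}$. It stores the last $c$ in $b^3$ and the initial value $y^{\rm in}$ of $y$ in $b^4$. Since $y$ changes by $-Qc_j$, the vector $\psi=\psi_0+y-y^{\rm in}$ obeys (6). The pass therefore subtracts $(I-R)\psi_0$ from $y$.

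Both schedules have period $N$ and consist of an opening iteration, a primal pass, a dual pass and a closing iteration.

**(S2)** Let $\eta=1/(16L')$ and $a=\tau^2/(8N)$. The opening iteration only copies $y$ into $b^1$. The dual input is $b^1$. The closing iteration uses $u=-\eta b^1$ and $c=0$, and clears the buffers.

**(S3)** Let $\eta=1/(2\tau L')$, $\sigma=(1+2\tau)/\eta$, $P=(I-R)^2/2$ and $a=\tau/(40N)$. At the start of a period write $\xi=p+b^1$ and $\zeta=p-\frac{\tau}{1-\tau}b^1$, so that $p=(1-\tau)\zeta+\tau\xi$. The period computes

$$\xi^\circ=\frac{\xi+2\tau p-\eta(y+2\mu'e)}{1+2\tau},\qquad\xi^+=\xi^\circ-P\xi^\circ,\qquad\zeta^+=(1-\tau)\zeta+\tau\xi^+.\tag{7}$$

The opening iteration moves $p$ to $\xi^\circ$ and sets $b^1=\zeta-\xi^\circ$. The dual input is $-\sigma b^2/2$, so the dual pass adds $\sigma P\xi^\circ$ to $y$. After the passes,
$$\xi^\circ=p+b^2,\qquad\zeta=p+b^1+b^2,\qquad P\xi^\circ=(y-b^4)/\sigma.$$
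The closing iteration moves $p$ to $p^+=(1-\tau)\zeta^++\tau\xi^+$, sets $b^1=\xi^+-p^+$, and clears the other buffers. In the opening and closing iterations $c=0$, and all increments are fixed linear combinations of residual blocks, as required.

## IV. Main Results

We analyze Algorithm 1 under the following assumption.

*Assumption 2:* Each $\nabla f_i$ is $L$-Lipschitz. The function $f$ attains its minimum $f^*$ on a set $\mathcal X^*$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$.

Put $\kappa=L/\mu$. The assumptions of [1] imply Assumption 2 with $L=l_{\max}$ and $\mu=\mu_{\min}$. By [18, Theorem 2 and Appendix A], Assumption 2 implies

$$f(x)-f^*\ge\tfrac\mu2\operatorname{dist}(x,\mathcal X^*)^2.\tag{8}$$

Let $g(p)=W\nabla F(Wp)$, which is $L$-Lipschitz, and let $s=y-g(p)$. In the state $z=(p,s,b)$, one iteration reads

$$p^+=p+u,\qquad s^+=s-Qc,\qquad b^+=b+v.\tag{9}$$

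Since $s_0=Q\nabla F(x_0)$, the state stays in the subspace $Z=\{z:Js=0\}$. Define
$$Z^*=\{(p^*,-g(p^*),0):p^*=\mathbf 1\otimes x^*,\ x^*\in\mathcal X^*\}\subset Z,\qquad D(z)=\operatorname{dist}(z,Z^*).$$
The residual $r=(g(p)+s,Qp,b)$ vanishes on $Z^*$ and is $\Lambda$-Lipschitz in $z$, where $\Lambda=L+2$. Hence

$$\|r\|\le\Lambda D(z),\qquad\text{and also}\qquad\operatorname{dist}(x_i,\mathcal X^*)\le D(z).\tag{10}$$

An iteration with fixed gains of norm at most $\Gamma$ is $(1+2\Gamma\Lambda)$-Lipschitz and fixes every point of $Z^*$. By (9), replacing the gains $\Theta_i$ by $\Theta_i'$ changes the next state by at most

$$2\Big(\sum_i\|(\Theta_i-\Theta_i')r_i\|^2\Big)^{1/2}.\tag{11}$$

*Definition 1:* The *exponent* $\alpha(S)$ of a schedule is the supremum of all $a>0$ with the following property: for some $G,\delta>0$, every run of $S$ from $z_0\in Z$ with $D(z_0)\le\delta$ satisfies $D(z_t)\le Ge^{-at}D(z_0)$ for all $t$. If there is no such $a$, then $\alpha(S)=0$.

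This benchmark asks only for local convergence, and $S$ need not be periodic, rational or bounded.

*Definition 2:* Let $G\ge1$ and $\delta\in(0,\infty]$. Run $S$ from any time $t_0$ and any state in $Z$, adding a perturbation $d_{t'}\in Z$ after each iteration $t'$. The schedule is *$(a,G,\delta)$-robust* if

$$D(z_t)\le G\max\Big\{e^{-a(t-t_0)}D(z_{t_0}),\ \max_{t_0\le t'<t}e^{-a(t-t')}\|d_{t'}\|\Big\}\tag{12}$$

whenever $D(z_{t_0})\le\delta$ and $\|d_{t'}\|\le\delta$ for $t_0\le t'<t$.

We begin with the properties of the timetable.

*Lemma 1:* The intervals in (5) are disjoint. Moreover, for every band $k$:

(a) $h_k(t)+a_kt$ is nondecreasing in $t$.

(b) $\ell_k(t)\le h_k(t)\le\ell_k(t)+C\ln^{16}(t+2)$.

(c) If $k$ opens at $t_\nu$, then $h_k(t_\nu)\ge\bar h_\nu+\omega_\nu$, where $\bar h_\nu$ is the maximum of $0$ and all ceilings at times before $t_\nu$.

*Proof:* By (4), ceilings in consecutive positions differ by at least $\omega_\nu$. This gives disjointness.

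Two open bands can change order only when the one with the larger rate passes below the other, and each such change increases $q$ by one. Thus every unit decrease of $\pi_k$ is offset by an increase of $q$. Opening new bands decreases neither quantity. Hence $q$ and $\pi_k+q$ are nondecreasing. So is $\omega_\nu$, which proves (a).

Let $M_\nu$ be the number of bands open in stage $\nu$. Library $\nu$ has $O(\nu^6)$ pairs, with gains of norm $2^{O(\nu^2)}$. Therefore $M_\nu=O(\nu^7)$ and $\omega_\nu=O(\nu^2)$. Since $\pi_k+q\le M_\nu^2$ and $\nu\le1+\log_2(t+1)$, (b) follows.

At time $t_\nu$, new lines equal zero and old lines are negative, so $\pi_k(t_\nu)\ge M_{\nu-1}+1$. All earlier ceilings are at most $\omega_\nu(M_{\nu-1}+q(t_\nu))$. This proves (c). ■

The next lemma is the step that replaces coordination.

*Lemma 2:* Suppose that band $k$ opens at $t_\nu$, that its schedule is $(a_k,G,\delta)$-robust, and that $e^{\nu^2}\ge4\sqrt m\Lambda G$. Suppose also that, for some $t_0\ge t_\nu$, Algorithm 1 satisfies $\Lambda GD(z_{t_0})\le e^{h_k(t_0)}$, and that $e^{h_k(t)}\le\delta$ for all $t\ge t_0$. Then $\Lambda D(z_t)\le e^{h_k(t)}$ for all $t\ge t_0$.

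*Proof:* The claim holds at $t_0$. Assume that it holds at every $t'\in[t_0,t)$, and regard Algorithm 1 as a perturbed run of the schedule of band $k$.

Let $t'$ belong to stage $\nu'\ge\nu$. By (10), every agent has $\|r_{i,t'}\|\le e^{h_k(t')}$. By (5), it either uses $\Theta^k_{i,t'}$ or has $\|r_{i,t'}\|\le e^{h_k(t')-\omega_{\nu'}}$. All gains involved have norm at most $\Gamma_{\nu'}$, so (11) gives
$$\|d_{t'}\|\le4\sqrt m\,\Gamma_{\nu'}e^{h_k(t')-\omega_{\nu'}}=4\sqrt m\,e^{-\nu'^2}e^{h_k(t')}\le\frac{e^{h_k(t')}}{\Lambda G}.$$
These perturbations and $D(z_{t_0})$ are at most $\delta$, so (12) applies. By Lemma 1(a), $e^{-a_k(t-t')}e^{h_k(t')}\le e^{h_k(t)}$. Every term in the maximum in (12) is therefore at most $e^{h_k(t)}/(\Lambda G)$, which completes the induction. ■

Robustness follows from contraction by a standard input-to-state stability argument, which we give with constants.

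*Lemma 3:* Let $S$ have period $N$ and period map $\Phi$. Let $C_1\ge1$, $0<a<a'$ and $\delta'\in(0,\infty]$. Suppose that:

- every composition of consecutive iterations within a period is $C_1$-Lipschitz;
- $V:Z\to\mathbb R$ is $C_1$-Lipschitz and $D\le V\le C_1D$;
- $V(\Phi z)\le e^{-a'N}V(z)$ whenever $V(z)\le\delta'$.

Then $S$ is $(a,G,\delta'/G)$-robust, where $G=4C_1^3Ne^{2aN}/(1-\vartheta)$ and $\vartheta=e^{-(a'-a)N}$.

*Proof:* Consider a time interval within one period. Removing its perturbations one at a time shows that they move the final state by at most $C_1\sum\|d_{t'}\|$. Since unperturbed iterations fix $Z^*$,

$$D(z_{\rm end})\le C_1D(z_{\rm start})+C_1\sum\|d_{t'}\|.\tag{13}$$

Over a full period that starts with $V\le\delta'$, we similarly have

$$V(z_{(j+1)N})\le e^{-a'N}V(z_{jN})+C_1^2\sum\|d_{t'}\|.\tag{14}$$

Suppose that $D(z_{t_0})$ and all perturbations are at most $\delta=\delta'/G$. By (13), (14) and induction, $V(z_{jN})\le2C_1^2N\delta/(1-\vartheta)\le\delta'$ for all $jN\in[t_0,t]$. Thus (14) always applies.

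Let $M$ be the maximum in (12), and put $U_j=e^{-a(t-jN)}V(z_{jN})$. By (13), the first $U_j$ is at most $2C_1^2Ne^{aN}M$. By (14), $U_{j+1}\le\vartheta U_j+C_1^2Ne^{aN}M$. Hence $U_j\le2C_1^2Ne^{aN}M/(1-\vartheta)$ throughout.

Applying (13) from the last $jN\le t$ gives $D(z_t)\le C_1e^{aN}(U_j+NM)\le GM$. If $[t_0,t]$ contains no multiple of $N$, then (13) alone gives this bound. ■

We turn to the standard schedules. One period of (S2) is

$$p^+=Rp-\eta y,\qquad s^+=s-(I-R)y,\qquad b^+=0,\tag{15}$$

and (S1) is the same map with $R=W$.

*Lemma 4:* Let Assumptions 1 and 2 hold. Let $R$ be symmetric with $R\mathbf 1=\mathbf 1$ and $\|R\Pi\|\le1-\Delta$, where $\Delta\in(0,1]$. Let $0<\eta\le\Delta^2/(16L)$. Then (15) satisfies $E^+\le(1-\eta\mu)E$, where
$$E=\varphi(p)+L\|\Pi p\|^2+\frac{\Delta^2}{32L}\|\Pi y\|^2,\qquad\varphi(p)=m\big(f(\bar p)-f^*\big).$$

*Proof:* The function $\varphi$ is $L$-smooth, depends only on $Jp$, and satisfies $\|\nabla\varphi\|^2\ge2\mu\varphi$. Since $\nabla\varphi(p)=Jg(Jp)$ and $Jy=Jg(p)$, we have $\|Jy-\nabla\varphi(p)\|\le L\|\Pi p\|$. The descent inequality for $Jp^+=Jp-\eta Jy$ gives
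$$\begin{aligned}\varphi(p^+)&\le\varphi(p)-\tfrac\eta2\|\nabla\varphi(p)\|^2-\tfrac\eta2(1-\eta L)\|Jy\|^2+\tfrac\eta2\|Jy-\nabla\varphi(p)\|^2\\&\le(1-\eta\mu)\varphi(p)-\tfrac\eta4\|Jy\|^2+\tfrac{\eta L^2}2\|\Pi p\|^2.\end{aligned}$$
Next, $y^+=Ry+g(p^+)-g(p)$ and $\|p^+-p\|^2\le8\|\Pi p\|^2+2\eta^2\|y\|^2$. Convexity of the square yields
$$\|\Pi p^+\|^2\le(1-\Delta)\|\Pi p\|^2+\frac{\eta^2}\Delta\|\Pi y\|^2,$$
$$\|\Pi y^+\|^2\le(1-\Delta)\|\Pi y\|^2+\frac{L^2}\Delta\big(8\|\Pi p\|^2+2\eta^2\|\Pi y\|^2+2\eta^2\|Jy\|^2\big).$$

Combine the three bounds with the weights in $E$. The coefficient of $\|Jy\|^2$ is $-\eta/4+\Delta L\eta^2/16\le0$. The second and third terms of $E$ are multiplied, respectively, by at most
$$1-\Delta+\frac{\eta L}2+\frac\Delta4\qquad\text{and}\qquad1-\Delta+\frac{34L^2\eta^2}{\Delta^3}.$$
Both factors are at most $1-\Delta/2\le1-\eta\mu$. ■

The following lemma adapts the Lyapunov argument of [11] to (S3).

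*Lemma 5:* Let Assumptions 1 and 2 hold, and let each $f_i$ be $\mu$-strongly convex. Suppose that $L'\ge3L$, $\mu'\le\mu/2$, $\tau\le1/8$ and $\|R\Pi\|\le1/4$. Write $Z^*=\{(p^*,s^*,0)\}$ and define
$$H(p)=F(Wp)-F(p^*)+\mu'\langle p,Qp\rangle+\langle s^*,p-p^*\rangle,\qquad\|s\|_*^2=\langle s,(P^\dagger-\Pi)s\rangle.$$
Then one period of (S3) satisfies $E^+\le e^{-\tau/10}E$, where
$$E=\frac{1-\tau}\tau H(\zeta)+\frac{\|\xi-p^*\|^2}{2\eta}+\frac{\|s-s^*\|_*^2}{2\sigma}.$$

*Proof:* Since $W^2+I-W\succeq\frac34I$ and $L+4\mu'\le L'$, the function $H$ is $\mu'$-strongly convex and $L'$-smooth. Its minimum is $H(p^*)=0$, and $y+2\mu'e=\nabla H(p)+s-s^*$.

On the range of $\Pi$, the spectrum of $P$ lies in $[9/32,25/32]$, so $\frac14\|s\|^2\le\|s\|_*^2\le3\|s\|^2$ there. Because $Pp^*=0$, we may translate coordinates so that $p^*=s^*=0$.

From (7), $s^+=s+\sigma P\xi^\circ$ and $\eta\mu'=2\tau$, we obtain

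$$\nabla H(p)+s^+=-\frac{\xi^+-\xi}\eta-\mu'(\xi^+-p),\qquad\Pi\xi^+=\frac{(P^\dagger-\Pi)(s^+-s)}\sigma.\tag{16}$$

The second identity implies $\langle s^+,\xi^+\rangle\ge(\|s^+\|_*^2-\|s\|_*^2)/(2\sigma)$. We also have
$$\zeta^+-p=\tau(\xi^+-\xi)=(1-\tau)(\zeta-p)+\tau(\xi^+-p).$$
Smoothness at $p$, convexity toward $\zeta$, and strong convexity toward $0$ give
$$\frac{H(\zeta^+)}\tau\le\frac{1-\tau}\tau H(\zeta)+\langle\nabla H(p),\xi^+\rangle-\frac{\mu'}2\|p\|^2+\frac{\|\xi^+-\xi\|^2}{4\eta}.$$
Substituting the first identity of (16) and expanding the inner products into squares yields

$$E\ge E^++H(\zeta^+)+\frac\tau\eta\|\xi^+\|^2+Y,\qquad Y=\frac{\|\xi^+-\xi\|^2}{4\eta}+\frac{\mu'}2\|\xi^+-p\|^2.\tag{17}$$

It remains to control the dual term. By (16) and smoothness,
$$\|s^+\|\le\sqrt{2L'H(\zeta^+)}+\frac3{2\eta}\|\xi^+-\xi\|+\mu'\|\xi^+-p\|.$$
Consequently,
$$\frac{\|s^+\|_*^2}{2\sigma}\le\frac{3\eta}2\|s^+\|^2\le\frac9{2\tau}H(\zeta^+)+41Y.$$
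Since $\tau\le1/8$, the product of $\tau/9$ and the left side is at most $H(\zeta^+)/2+Y$. Hence (17) gives $E\ge(1+\tau/9)E^+\ge e^{\tau/10}E^+$. ■

To state the rates, define $B=m\chi(L+1/\mu)(1+D(z_0))\ge2$ and

$$A=\begin{cases}\kappa\chi^2&\text{in the basic mode},\\ \kappa\sqrt\chi&\text{in the momentum mode},\\ \sqrt{\kappa\chi}&\text{in the momentum mode, if each }f_i\text{ is }\mu\text{-strongly convex}.\end{cases}\tag{18}$$

*Lemma 6:* Under Assumptions 1 and 2, in each case of (18), there is a standard pair $(S,a)$ with $1/a\le CA$ such that $S$ is $(a,G,\infty)$-robust with $G\le B^C$. This pair belongs to every library with $\nu\ge C\sqrt{\ln B}$.

*Proof:* Call a quantity *polynomial* if it is at most $B^C$. All parameters below are powers of two.

*Parameters.* In the first case use (S1), with
$$\frac1{32L\chi^2}<\eta\le\frac1{16L\chi^2},\qquad\frac{\eta\mu}8<a\le\frac{\eta\mu}4.$$
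In the second and third cases use (S2) and (S3), respectively, with
$$3L\le L'<6L,\qquad\frac\mu8<4\tau^2L'\le\frac\mu2,\qquad\frac1{4\sqrt\chi}<\gamma\le\frac1{2\sqrt\chi}.$$
Then $1/(192\kappa)<\tau^2\le1/(24\kappa)$, so $\tau\le1/8$. In each case $1/a\le CA$. The parameters and their inverses are polynomial, which gives the claim about the libraries.

*Mixing.* For an eigenvalue $\lambda\in[\gamma^2,2]$ of $Q$, put $\cos\theta=(1+\beta-\lambda)/(2(1-\gamma))\in[-3/4,1]$. Solving (6) shows that the corresponding eigenvalue of $R$ is
$$(1-\gamma)^K\Big(\frac{\cos((K+\frac12)\theta)}{\cos(\theta/2)}+\gamma\frac{\sin K\theta}{\sin\theta}\Big),$$
interpreted by continuity at $\theta=0$. Its modulus is at most $(3+\gamma K)e^{-\gamma K}=7e^{-4}<1/4$.

Thus Lemma 4 applies to (S1) with $\Delta=1/\chi$. It applies to (S2) with $\Delta=3/4$, where $\eta\mu\ge\tau^2/2$. Lemma 5 applies to (S3). In every case $\sqrt E$ contracts by $e^{-2aN}$ per period, with $N=1$ for (S1).

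*The function $V$.* Add to $E$ the squared norms of the buffers that the period clears, and take the square root. The result contracts by the same factor and vanishes on $Z^*$. It has a polynomial Lipschitz constant, because the square root of a nonnegative $\hat L$-smooth function is $\sqrt{\hat L/2}$-Lipschitz.

It also dominates $D$ up to a polynomial factor. For (S3), this follows from the strong convexity of $H$ and $\|s\|_*\ge\|s\|/2$. For (S1) and (S2), take $x^*\in\mathcal X^*$ nearest to $\bar p$. Then (8) and $s-s^*=\Pi y-\Pi(g(p)-g(p^*))$ give
$$\|p-p^*\|^2\le\frac{2\varphi(p)}\mu+\|\Pi p\|^2,\qquad\|s-s^*\|\le\|\Pi y\|+L\|p-p^*\|.$$
A polynomial multiple of this square root therefore serves as $V$ in Lemma 3.

*Partial periods.* Each single iteration has a polynomial Lipschitz constant. Consider $(p,b^3)$ in a primal pass, or $(\psi,b^3)$ in a dual pass, after the first iteration of that pass. On each eigenspace of $Q$, this pair evolves by a fixed $2\times2$ matrix with bounded entries, trace $1+\beta-\lambda$ and determinant $\beta$. Its eigenvalues have modulus $1-\gamma$ if $\lambda\ne0$, and are $1$ and $\beta$ if $\lambda=0$. By Schur triangularization, its $j$-th power has norm $O(j)$.

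The other state variables stay constant or change, up to sign, by the increments of $p$ or $\psi$. In a dual pass $p$ is fixed, so $g$ enters only through the starting value of $\psi$. Any part of a period is thus a composition of at most six maps with polynomial Lipschitz constants.

Finally, $aN\le1$ and $1/(aN)$ is polynomial. Lemma 3 with $a'=2a$ and $\delta'=\infty$ completes the proof. ■

**Theorem 1:** Under Assumptions 1 and 2, in either mode and from any initialization, all $x_{i,t}$ generated by Algorithm 1 converge to a common minimizer of $f$. Moreover:

(i) With $A$ as in (18), for every $\varepsilon\in(0,1)$ we have $\max_i\operatorname{dist}(x_{i,t},\mathcal X^*)\le D(z_t)\le\varepsilon$ whenever

$$t\ge CA\big(\ln(1/\varepsilon)+\ln^{16}(2A)\big)+2^{C\sqrt{\ln B}}.\tag{19}$$

(ii) With the supremum taken over all schedules admissible in the chosen mode,

$$\limsup_{t\to\infty}\frac1t\ln D(z_t)\le-\sup_S\alpha(S).\tag{20}$$

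*Proof:* (i) Take $(S,a)$ and $G$ from Lemma 6. Choose a stage $\nu=O(\sqrt{\ln B})$ whose library contains this pair and for which

$$e^{\nu^2}\ge4^{\nu+1}\sqrt m\,\Lambda^2G\,(1+D(z_0)).\tag{21}$$

Let $k$ be the band that the pair opens at $t_\nu$. We first bound the state at that time.

Before $t_\nu$, each agent either uses $\Theta(0)$ or has a residual of norm at most $e^{\bar h_\nu}$. By (11), the algorithm is a perturbed run of $\Theta(0)$ with $\|d_t\|\le4\sqrt m\,\Gamma_\nu e^{\bar h_\nu}$. Relative to a point of $Z^*$ nearest to $z_0$, the unperturbed iteration is
$$p^+-p^*=W(p-p^*),\qquad s^+-s^*=W(s-s^*)-Q\big(g(p)-g(p^*)\big),\qquad b^+=0.$$

Put $\Sigma=D(z_0)+\sum_{t<t_\nu}\|d_t\|$. Up to time $t_\nu$, both $\|p-p^*\|$ and $\|b\|$ are at most $\Sigma$, and $\|s-s^*\|\le(1+2Lt_\nu)\Sigma$. Lemma 1(c) and (21) now give
$$D(z_{t_\nu})\le2\Lambda(t_\nu+1)\Sigma\le2\cdot4^\nu\sqrt m\,\Lambda(1+D(z_0))\,\Gamma_\nu e^{\bar h_\nu}\le\frac{e^{h_k(t_\nu)}}{\Lambda G}.$$
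Lemma 2 applies with $t_0=t_\nu$ and $\delta=\infty$. Together with Lemma 1(b), it gives

$$D(z_t)\le\exp\big(-a(t-t_\nu)+C\ln^{16}(t+2)\big),\qquad t\ge t_\nu.\tag{22}$$

Recall that $1/a\le CA$. If $t\ge2t_\nu$ and $t$ exceeds a large universal multiple of $A\ln^{16}(2A)$, the right side of (22) is at most $e^{-at/4}$. This proves (19).

Moreover, $\|z_{t+1}-z_t\|\le e^{C\ln^2(t+2)}\Lambda D(z_t)$, which is summable. Hence $z_t$ converges to a point of $Z^*$.

(ii) Let $S$ be any schedule and let $a\in(0,\alpha(S))$ be rational. Choose $a'\in(a,\alpha(S))$. By Definition 1, there are $N$ and $\delta'>0$ such that the first $N$ iterations of $S$ give
$$D(z_N)\le\tfrac12e^{-a'N}D(z_0)\qquad\text{whenever }D(z_0)\le\delta'.$$

Approximate these $mN$ gains within $\epsilon\le1$ by admissible rational gains. Repeat them with period $N$, and use $\Theta(0)$ for indices $i>m$. This defines a rational schedule $S'$.

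By (10), (11) and the Lipschitz continuity of each iteration, the two $N$-step maps differ at $z$ by at most $C_2\epsilon D(z)$, where $C_2$ is independent of $\epsilon$ and $z$. For small $\epsilon$, Lemma 3 therefore applies to $S'$ with $V=D$. So $S'$ is $(a,G,\delta)$-robust for some $G$ and some $\delta>0$.

For every large $\nu$, the pair $(S',a)$ opens a band $k$ at $t_\nu$, and $e^{\nu^2}\ge4\sqrt m\Lambda G$. Put $t_0=t_\nu+\lceil\sqrt{t_\nu}\rceil$. We check the two remaining hypotheses of Lemma 2 for large $\nu$.

- By (i), there is $a_0>0$ such that $D(z_t)\le e^{-a_0t}$ for all large $t$. Since $h_k(t_0)\ge-a\lceil\sqrt{t_\nu}\rceil$, we have $\Lambda GD(z_{t_0})\le e^{h_k(t_0)}$.
- For $t\ge t_0$ we have $t-t_\nu\ge\sqrt{t/2}$. Lemma 1(b) then gives $h_k(t)\le-a\sqrt{t/2}+C\ln^{16}(t+2)\le\ln\delta$.

Fix one such $\nu$. Lemma 2 and Lemma 1(b) yield $\limsup_t t^{-1}\ln D(z_t)\le-a$. Since $S$ and $a$ were arbitrary, (20) follows. ■

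In the basic mode, (20) compares rule (5) with every predetermined choice of stepsizes for (2). The supremum need not be attained, and it can be infinite, as the next corollary shows for the momentum mode.

*Corollary 1:* Suppose in addition that $\mathcal X^*=\{x^*\}$ and that $\nabla f$ is differentiable at $x^*$. Then $D(z_t)^{1/t}\to0$ in the momentum mode.

*Proof:* Keep the buffers at zero. Use $(u,c)=(-e/\lambda,0)$ once for each nonzero eigenvalue $\lambda$ of $Q$, and then $(u,c)=(0,y/\lambda)$ once for each. Since $\prod_\lambda(I-Q/\lambda)=J$, this classical finite-time averaging produces $p=\mathbf 1\otimes\bar p$ and $y=\mathbf 1\otimes\nabla f(\bar p)$. At such a state, $D\le\sqrt m(1+L)\|\bar p-x^*\|$.

The Hessian $\nabla^2f(x^*)$ is symmetric, and it is positive definite by (8). Let a period begin with one averaging. For each eigenvalue $\lambda'$ of the Hessian, let it continue with $(u,c)=(-y/\lambda',0)$ and another averaging.

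The induced map on $\bar p$ fixes $x^*$, and its derivative there is $\prod_{\lambda'}(I-\nabla^2f(x^*)/\lambda')=0$. Hence $D(\Phi z)=o(D(z))$, so this schedule has infinite exponent. Now apply (20). ■

The globally superlinear methods of [19] use Hessians and flooding, and Corollary 1 needs neither. It does not conflict with the lower bounds of [10], [12], whose hard instances are infinite-dimensional or have a dimension that grows with the required accuracy.

Theorem 1 has limitations. The last term of (19) grows more slowly than any power of $B$, but the logarithmic overhead is large, and (22) permits large transients. Statement (ii) is asymptotic. One gradient is evaluated per iteration, so the comparison with tuned methods concerns communication only. Merely convex or locally smooth objectives, which [6], [7] treat, are not covered.

## V. A Numerical Example

We report no simulations, but the following example can be computed exactly. Let $m=2$, $n=1$, $w_{ij}=1/2$, $f_1(x)=x^2/2$ and $f_2(x)=15x^2/2$. The assumptions of [1] hold, with $\rho=0$ and $x^*=0$.

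Run (2) with rule (3) from $x_{1,0}=x_{2,0}=15/56$, $\eta_{1,0}=1$ and $\eta_{2,0}=1/5$. The first iteration gives $x_{i,1}=-15/56$, and $y_{i,t}=8x_{i,t}$ for all $t\ge1$. As long as $|x_{i,t}|=15/56$, rule (3) returns $\eta_{1,t}=7/15$ and $\eta_{2,t}=1/30$. Their mean is $1/4$, so $x_{i,t+1}=-x_{i,t}$. Therefore
$$x_{i,t}=(-1)^t\,\frac{15}{56}\qquad\text{for all }t.$$
No sharper analysis of rule (3) can thus give exact convergence.

On the same instance, the constant stepsize $1/8$ reaches $Z^*$ from any state in two iterations, so its exponent is infinite. By Theorem 1(ii), recursion (2) with rule (5) converges faster than every geometric sequence.

## VI. Conclusion

A purely local rule makes gradient tracking converge exactly, without convexity and without any exchange of tuning information. Its exponent matches or exceeds that of the best predetermined stepsizes on each instance. With local momentum, it also attains the communication complexity of the best tuned methods up to additive terms. It remains open whether these guarantees can be obtained with an overhead small enough for practical use.
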